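# Superpolynomial Lower Bounds for Towers, Linear Machines, and Unions of Polyhedra

Claude

*Autonomous unpublished manuscript*

***Abstract*—Perceptron learning produces only small integer weights in a short run, and constructive algorithms compensate by adding cells. This paper shows that, in two standard architectures, the compensation fails even for separable data. There is a single threshold function on $p$ inputs whose exact computation requires $p^{\Omega(\log p)}$ cells in any tower of two-valued cells, threshold decision list, or linear machine with integer weights at most $2^{p^c}$, where $c>0$ is an absolute constant. The bound holds more generally for unions of polyhedra, that is, OR–AND–threshold networks. For such networks with unrestricted weights, a $p^{\Omega(\log p)}$ lower bound is proved for a polynomial-time computable function. Both results are unconditional and follow from one stability theorem for polyhedra in product spaces.**

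## I. Introduction

Some threshold functions need exponentially large integer weights [2], so perceptron learning needs exponentially many iterations to fit them. Gallant's tower algorithm [1] suggests a way around this. It trains a cell for a limited time, freezes it, and adds another cell above it. A linear machine with several cells per class offers a similar trade of weight for size.

There is good reason to expect the trade to work. Goldmann, Håstad, and Razborov [3] proved that every threshold function is a majority vote of polynomially many cells with polynomial weights. The main question of this paper is whether towers or linear machines can do the same. They cannot. The results are as follows.

- *Small weights:* Comparing two sums of binary numbers takes one threshold cell. With integer weights at most $2^{p^c}$, it takes a union of polyhedra of size $p^{\Omega(\log p)}$. The bound passes to towers of two-valued cells, decision lists, and linear machines.
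- *Arbitrary weights:* A polynomial-time computable function requires unions of polyhedra of size $p^{\Omega(\log p)}$, whatever the weights.
- *Structure:* Let $L\le p^{c\log p}$. An intersection of $L$ halfspaces that contains a $1/L$ fraction of the cube contains 90% of some projection of dimension at least $p^c$.

Exponential lower bounds are known for threshold decision lists [4], [5], and related work treats their alternation depth [6], max-plus threshold functions [7], and nearest neighbor rules [8]. The usual argument shows that the target function has no large monochromatic rectangle. It cannot apply to a threshold function, which always has one. To the author's knowledge, the small-weight and large-weight decision list classes of [5] had not been separated.

Unions of polyhedra form the classical architecture with two hidden layers [9]. Superpolynomial bounds for them follow from [10], [11], but for functions in large nondeterministic classes. The author knows of no earlier superpolynomial bound for a polynomial-time function. The closest structural result is Kane's bound on the average sensitivity of an intersection of halfspaces [12]. That bound is additive and gives no information about polyhedra of very small density, which are the difficult case here.

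Several ideas are borrowed. Paturi, Saks, and Zane [13] used projections for depth-three lower bounds. Random partitions for analyzing noise are due to Peres [14], and the pairing of nearly equal weights follows Karmarkar and Karp [15]. Density increments and almost periods are standard tools of additive combinatorics [16].

Section II gives definitions. Section III states the stability theorem, whose proof is in the Appendix. Sections IV and V prove the two lower bounds, and Section VI applies them to towers and linear machines.

## II. Basic Definitions

A *polyhedron* is a subset of the Boolean cube defined by linear inequalities. A *polyhedral network of size $L$* accepts a union of at most $L$ polyhedra, each defined by at most $L$ inequalities. Every OR–AND–threshold circuit with $L$ gates is such a network.

A network has *weight $W$* if all input coefficients are integers of absolute value at most $W$. Biases are unrestricted. The choice between $\{0,1\}$ and $\{\pm1\}$ inputs changes $W$ by at most a factor of 2.

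A *projection of dimension $k$* is specified by a point of the cube and $k$ disjoint nonempty *blocks* of coordinates. It consists of the $2^k$ points obtained by flipping any collection of blocks. It is an affine subspace over $\mathbb F_2$ and will be identified with $\{\pm1\}^k$.

Throughout, $X$ is a sufficiently large integer, and asymptotic notation in the proofs refers to $X\to\infty$. Table I lists the parameters. No attempt is made to optimize them. The letter $c$ denotes positive absolute constants.

**TABLE I. Parameters**

| $n$ | $\rho_0$ | $\epsilon$ | $\eta$ | $\eta_1$ | $\Lambda$ | $\alpha$ | $A$ |
|---|---|---|---|---|---|---|---|
| $X^{180}$ | $X^{-48}$ | $X^{-6}$ | $X^{-7}$ | $X^{-32}$ | $X^{16}$ | $e^{-X^{10}}$ | $\log_4X$ |

## III. Single Polyhedra

### A. The Stability Theorem

*1) Applicability:* There are $n$ independent *sites*. Site $i$ holds a seed $\omega_i$ from a finite probability space $(\Omega,\nu)$ and an independent uniform sign $z_i$. A set $K\subseteq\Omega^n\times\{\pm1\}^n$ is defined by at most $L$ real inequalities

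$$\sum_i g_{l,i}(\omega_i,z_i)\le\theta_l .$$

Each pair $(g_{l,i}(\omega_i,1),\,g_{l,i}(\omega_i,-1))$ is assumed to take at most $e^{X^2}$ values as $\omega_i$ varies. When $\Omega$ is a single point, $K$ is an ordinary polyhedron with arbitrary weights.

A *frame* of depth $d$ and dimension $k$ consists of:

- a list of $d$ of the inequalities, with repetitions allowed;
- for each site, the set $\Omega_i$ of seeds at which the $d$ corresponding pairs take prescribed values, subject to $\nu(\Omega_i)\ge\alpha^d$;
- a projection of $\{\pm1\}^n$ of dimension $k$.

Probability *in a frame* means that the seeds are drawn independently from $\nu(\cdot\mid\Omega_i)$, and $z$ is drawn independently and uniformly from the projection.

*2) Theory:*

**Theorem 1:** Suppose $L\le X^{A/3}$ and $\Pr(K)\ge1/L$. Then there is a frame with $d\le X^8$ and $k\ge X^{179}$, and an event $Z_0$ of probability at least $e^{-X^9}$ in that frame, with the following property. For any $0\le r\le X$, draw $(\omega,z)$ conditioned on $Z_0$ and flip $r$ independent, uniformly chosen blocks in succession. The result lies in $K$ with probability at least $0.98$.

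*Proof:* See the Appendix.

*3) Comments:* The proof smooths $K$ by noise and examines the points where the smoothed density is nearly maximal. Suppose many of them violate one inequality. Then either a small shift increases the density, or $K$ is locally confined to a very thin slab. In the second case, pairing coordinates of nearly equal weight increases the density by a polynomial factor and reduces the dimension by only a constant factor.

### B. Large Projections

**Theorem 2:** There is $c>0$ such that the following holds for large $p$ and $L\le p^{c\log p}$. If an intersection of $L$ halfspaces with real weights contains a $1/L$ fraction of the $p$-dimensional cube, then it contains at least 90% of some projection of dimension at least $p^c$.

*Proof:* Take $X=\lfloor p^{1/180}\rfloor$. Fix all but $n$ inputs without decreasing the density, and apply Theorem 1 with $\Omega$ a point. Draw $z$ from $Z_0$, choose $X$ independent uniform blocks, and flip each with probability $1/2$. With probability at least $0.98-o(1)$, the chosen blocks are distinct and the result is in $K$. Some choice of $z$ and of distinct blocks therefore spans the required projection. □

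## IV. Networks with Arbitrary Weights

Li [17] constructed polynomial-time computable functions $f_p:\mathbb F_2^p\to\{0,1\}$ with the following property, for an absolute constant $C$. On every affine subspace of dimension at least $(\log p)^C$, the fraction of points with $f_p=1$ is $1/2\pm p^{-\Omega(1)}$.

**Theorem 3:** Every polyhedral network computing $f_p$, with arbitrary real weights, has size $p^{\Omega(\log p)}$.

*Proof:* In a network of size $s$, some polyhedron has density at least $1/(3s)$. If $3s\le p^{c\log p}$, Theorem 2 gives an affine subspace of dimension at least $p^c$ on 90% of which $f_p=1$. This is impossible for large $p$. □

## V. Networks with Small Weights

Let $\mathrm{SUM}_N$ take two lists, each of $N$ numbers with $N$ bits, and accept when the sum of the first list is at least the sum of the second. This is one threshold function on $p=2N^2$ inputs.

**Theorem 4:** There is $c>0$ such that, for large $N$, every polyhedral network of weight at most $2^{p^c}$ computing $\mathrm{SUM}_N$ has size at least $p^{c\log p}$.

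Put $X=\lfloor N^{1/221}\rfloor$, $R=X^{20}$, $b=R^5$, $H=2^{2X}$, and $U=2^{3X}$. Call a linear form *small* if its coefficients are integers of absolute value at most $2^X$.

A *record* consists of $14R^2$ numbers of $b$ bits, called *pieces*, and one *register* of $2b$ bits. Its *balance* is the sum of its pieces minus its register. A small form has absolute value at most $H$ on any part of a record. Let $\pi$ be the distribution on records of balance zero with independent uniform pieces.

### A. A Single Record

The first lemma is the point at which bounded integer values are essential.

**Lemma 1:** Let $F,G$ be integer-valued functions on the integers, bounded in absolute value by $H$. Let $a,a'$ be uniform in $\{1,\dots,U\}$ and $v$ uniform in $\{1,\dots,U^2\}$, all independent. Then

$$\Pr\big[F(a')+G(v+a+1-a')\ge F(a)+G(v)\big]\ge1/9 .$$

*Proof:* Otherwise, with probability greater than $8/9$,

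$$F(a')+G(v+a+1-a')\le F(a)+G(v)-1 .$$

For $0\le s\le2H$, the triple $(a'+s,\ a+s+2,\ v+a+1-a')$ is within total variation distance $O(H/U)$ of $(a,a',v)$. Substitute this triple in the inequality and add the result to the original. The terms in $G$ cancel. Thus, with probability at least $7/9-o(1)>3/4$,

$$F(a+s+2)-F(a)\le F(a'+s)-F(a')-2 .$$

Let $\mu_s$ be a median of $F(a+s)-F(a)$. By independence, with probability at least $1/4$ the left side is at least $\mu_{s+2}$ and the right side is at most $\mu_s-2$. Hence $\mu_{s+2}\le\mu_s-2$. Since $\mu_0=0$, this gives $\mu_{2H+2}<-2H$, a contradiction. □

**Lemma 2:** Let $E$ be a set of records specified by the values of at most $X^8$ small forms, with $\pi(E)\ge e^{-X^{18}}$. Let $K$ be a set of records defined by at most $e^X$ inequalities in small forms. If $K$ contains no record of negative balance, then $\pi(K\mid E)\le0.91$.

*Proof:* Condition on the contribution of each piece to each form specifying $E$. The pieces become independent and uniform on sets $A_i$. Each piece has at most $(2H+1)^{X^8}\le e^{X^{10}}$ possible contribution vectors. Except with probability $e^{-R/2}$, therefore, all the sets satisfy $|A_i|\ge e^{-R}2^b$. Fix such sets.

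Divide the pieces into $2R$ groups of $7R$ pieces, and let $S_j$ be the sum of group $j$. The first claim is that some integer $\tau\ge1$ satisfies

$$d_{\rm TV}(S_j+u\tau,\ S_j)\le e^{-3R}\qquad\text{for all } j \text{ and all integers } |u|\le2U^2. \tag{1}$$

Work modulo $Q=28R\,2^b$, where each $A_i$ has density at least $e^{-2R}$. Let $\phi_i(\xi)$ be the average of $e^{2\pi\sqrt{-1}\,a\xi/Q}$ over $a\in A_i$. Chang's lemma [16] states that, for a set of density $\delta$, all frequencies at which this average has modulus at least $1/2$ are $\{0,\pm1\}$-combinations of some $O(\log(2/\delta))$ frequencies. Over all pieces this gives $O(R^3)$ generating frequencies.

By Dirichlet's theorem, some $1\le\tau\le e^{O(R^4)}$ makes $\tau\xi/Q$ lie within $e^{-5R}$ of an integer for every generator $\xi$. Now consider any frequency $\xi$.

- If some $|\phi_i(\xi)|\ge1/2$, then $|e^{2\pi\sqrt{-1}\,u\tau\xi/Q}-1|\le e^{-4R}$.
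- Otherwise any product of $7R-1$ of the $|\phi_i(\xi)|$ is at most $e^{-4R}/2$.

Also $\sum_\xi|\phi_i(\xi)|^2\le e^{2R}$ for each piece. By Cauchy–Schwarz and Parseval, the $\ell_1$ distance between the two distributions modulo $Q$ is at most $(e^{2R}e^{-8R})^{1/2}$. Since $|u\tau|\le2^b$, reduction modulo $Q$ identifies no two values in their supports. This proves (1).

For each group draw $s_j$ distributed as $S_j$. For each $|u|\le2U^2$, draw a configuration $y_j(u)$ of that group conditioned on having sum $s_j+u\tau$. By (1), all these configurations exist except with probability $e^{-2R}$. For any choice of indices $u_j$ made independently of these draws, the joint law of the $y_j(u_j)$ is within $e^{-R}$ of the conditional law of the pieces.

Arrange the groups in $R$ pairs. Give pair $j$ independent indices $(a_j,v_j)$ distributed as in Lemma 1. Let $q$ be the record with the corresponding pieces and with register equal to their sum plus $\tau$. Next choose one pair at random and replace its indices by $(a',\,v_j+a_j+1-a')$, with a fresh $a'$. Call the resulting record $x$.

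The record $x$ has balance zero, and its unconditional law is within $e^{-\Omega(R)}$ of $\pi$. The record $q$ has balance $-\tau$, so it violates an inequality of $K$. Moreover, $x\in E$ exactly when $q\in E$, because the registers agree and the pieces lie in the same sets $A_i$.

Fix the configurations and an inequality $g\le\theta$ of $K$. Given the indices of $q$, the probability that $g(x)\ge g(q)$ is an average of $R$ independent variables in $[0,1]$. Each has mean at least $1/9$ by Lemma 1. By Hoeffding's inequality and a union bound, this probability is at least $1/10$ for every inequality of $K$, except with probability $e^{-\Omega(R)}$. Applying this to an inequality violated by $q$ gives

$$\pi(E\setminus K)\ge\pi(E)/10-e^{-\Omega(R)}\ge0.09\,\pi(E). \qquad\square$$

### B. Proof of Theorem 4

Set unused input bits to zero so that $\mathrm{SUM}_N$ becomes a function of $n$ records, with pieces in the first list and registers in the second. There is room because $14R^2n\le N$ and $2b\le N$. This function accepts when the total balance is nonnegative.

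Suppose it has a network of size $L\le X^{A/3}$ with small forms. Every point in the support of $\pi^n$ is accepted, so some polyhedron $K$ has $\pi^n(K)\ge1/L$.

Let the seed of a site be a pair of independent records from $\pi$, and let its sign select the record in use. Apply Theorem 1. Each $\Omega_i$ is a product $E_i^+\times E_i^-$, and both factors satisfy the hypotheses on $E$ in Lemma 2.

Call a block *safe* if flipping it gives a point of $K$. Conditioned on $Z_0$, the expected fraction of safe blocks is at least $0.98$. Consequently, with probability at least $e^{-X^9}/2$ in the frame, at least 95% of the blocks are safe.

On the other hand, designate one site in each block. Condition on $z$ and on all records except the unused records at designated sites. Those remaining records are independent, and the safety of each block depends only on its own remaining record. All other records have balance zero, so the relevant section of $K$ contains no record of negative balance. By Lemma 2, each block is safe with probability at most $0.91$.

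The probability that 95% of the blocks are safe is therefore $e^{-\Omega(k)}$. Since $k\ge X^{179}$, this is a contradiction. Thus $L>X^{A/3}=p^{\Omega(\log p)}$. □

## VI. Towers and Linear Machines

### A. Towers

*1) Applicability:* Cell $i$ of a tower sees the inputs and the activation $u_{i-1}$ of the cell below. It outputs $+1$ if $g_i(x)+a_iu_{i-1}>0$ and $-1$ otherwise. Here $g_i$ is affine and $a_1=0$. The model in [1] also allows a third activation, 0, at ties. Towers that use this third value are not covered.

*2) Theory:*

**Corollary 1:** For some $c>0$, every tower of two-valued cells and every threshold decision list of weight at most $2^{p^c}$ that computes $\mathrm{SUM}_N$ has $p^{\Omega(\log p)}$ cells.

*Proof:* Cell $i$ outputs $+1$ when $g_i>|a_i|$ and $-1$ when $g_i\le-|a_i|$. In between it copies $\operatorname{sgn}(a_i)u_{i-1}$. The final output is determined by the highest cell that does not copy and by that cell's value. A tower of $s$ cells is thus a polyhedral network of size $2s$. For a decision list, use one polyhedron for each accepting exit. Now apply Theorem 4. □

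*3) Comments:* Perceptron learning starts at zero and changes each weight by at most 1 per iteration. Hence the tower algorithm with two-valued cells needs $p^{\Omega(\log p)}$ iterations in total to compute $\mathrm{SUM}_N$ on all inputs. This holds for every order of examples and every rule for choosing which visited weights to keep.

### B. Linear Machines

**Corollary 2:** For some $c>0$, the following holds. Suppose each cell of a linear machine of weight at most $2^{p^c}$ carries a label, and the label of the winning cell always equals $\mathrm{SUM}_N$. Then the machine has $p^{\Omega(\log p)}$ cells.

*Proof:* With ties broken by index, each of $s$ cells wins on a polyhedron defined by $s-1$ inequalities of at most twice the weight. □

The same bound applies to nearest neighbor rules whose prototypes have a common denominator and numerators within the weight bound.

## VII. Discussion

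Theorem 4 depends sharply on the architecture. A majority vote suffices by [3]. So does one more layer of OR gates, by the following standard carry argument.

Let $d_j$ be the difference between the two column sums in position $j$, counted from the most significant bit. Put $r_0=0$ and $r_j=2r_{j-1}+d_j$. The answer is determined by the first $r_j$ with $|r_j|\ge N$, or by $r_N$ if there is none. Up to that point $|r_j|<3N$, so $r_j$ is determined by its residue modulo a power of two between $6N$ and $12N$. That residue is determined by a form of weight $O(N)$. Any condition on such a form is an AND of polynomially many ORs of two inequalities.

The lower bounds proved here concern exact computation, and their constants are very small. They are quasipolynomial because each pairing step loses a constant fraction of the dimension. Exponential bounds remain open.

## Appendix: Proof of the Stability Theorem

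Equip a frame with a *rate* $0<\rho\le\rho_0$. Obtain $y$ from $z$ by flipping each block independently with probability $\rho$, and put

$$\Phi(\omega,z)=\Pr_y[(\omega,y)\in K].$$

The proof has seven steps.

**1) Choice of a frame.** For a frame, a rate, and a level $0<\lambda\le1$, let $\beta=\Pr[\Phi\ge\lambda]$ and define the *score*

$$\lambda\cdot\Big(\frac{k\rho}{n\rho_0}\Big)^{A}\cdot e^{-\epsilon d/4}\cdot\beta^{X^{-8}} .$$

In the full space at rate $\rho_0$, the mean of $\Phi$ is at least $1/L$. The level $1/(2L)$ therefore has score at least $1/(4L^2)$.

Choose a frame, rate, and level whose score is within a factor $e^{\epsilon/8}$ of the supremum. Each of its four factors is at most 1, so each is at least $1/(8L^2)\ge X^{-A}\ge e^{-X}$. Hence

$$\lambda\ge e^{-X},\qquad k\rho\ge X^{131},\qquad d\le4X^7,\qquad\beta\ge e^{-X^9}.$$

In particular, $k\ge X^{179}$ and $\rho\ge X^{-49}$.

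Put $\beta_0=\beta e^{-X^2/2}$. Comparing scores shows that every frame of depth at most $d+1$, with dimension $k'$, rate $\rho'$, and smoothed function $\Phi'$, satisfies

$$\Pr[\Phi'\ge(1+\epsilon)\lambda]\le\beta_0\quad\text{if }k'\rho'\ge(1-2\eta)k\rho, \tag{2}$$

$$\Pr[\Phi'\ge2X\lambda]\le\beta_0\quad\text{if }k'\rho'\ge k\rho/4 . \tag{3}$$

These use $A\eta=o(\epsilon)$ and $4^A=X$, respectively. Steps 2–6 prove that, in the chosen frame,

$$\Pr[\Phi\ge(1-\epsilon)\lambda,\ (\omega,z)\notin K]\le\beta/100 . \tag{4}$$

**2) Removal of large coefficients.** Suppose (4) fails. Then, with probability at least $\beta/(100L)$, one particular inequality is violated while $\Phi\ge(1-\epsilon)\lambda$.

Add that inequality to the list and condition on its pair at every site. The probability that some site falls in a part of relative measure less than $\alpha$ is at most $ne^{X^2}\alpha$. Thus some frame of depth $d+1$ gives the same event probability at least $\beta_1=\beta/(200L)$. In this frame the inequality reads $w\cdot z\le\theta$, with $w$ and $\theta$ independent of the seeds. Relabel coordinates and signs so that $w_1\ge\dots\ge w_k\ge0$.

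Put $m=\lfloor k/X^{15}\rfloor$ and $T=\rho m\ge X^{116}/2$. Divide the last $mX^{15}$ coordinates into consecutive *classes* of size $m$. Let $M_j$ be the largest weight in class $j$, and put $\Sigma_j=\sum_{i\ge j}M_i^2$. There are two cases.

- (a) Some $2\le j\le X^7$ has $\Sigma_j>0$ and $M_j^2\le\epsilon\Sigma_j$. Let the *tail* begin with that class, and put $t=0$.
- (b) Otherwise $\Sigma_{X^7+1}\le2e^{-X}X^{15}M_2^2$. Let the tail begin with class $X^7+1$, and put $t=2M_2$. The tail weights then sum to at most $M_2$.

The remaining coordinates, at most $\eta k$ of them, form the *head*. Obtain $z'$ by applying the noise only to the head. For all but an $e^{-\Omega(X^{47})}$ fraction of $z$,

$$\Pr[w\cdot z'\ge w\cdot z+t\mid z]\ge0.4 . \tag{5}$$

To see this, note that the noise resamples a random set containing each head coordinate with probability $2\rho$. Generate $\lfloor1/(2\rho)\rfloor$ disjoint sets with this marginal law by assigning coordinates independently, and select one of the sets uniformly.

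For a fixed set and uniform $z$, the increment is symmetric. If $t=0$, it is at least $t$ with probability at least $1/2$. If $t>0$, all but $o(1)$ of the assignments put at least $T$ coordinates of class 1 in every set. The Erdős–Littlewood–Offord inequality then gives probability $1/2-O(T^{-1/2})$.

The conditional probabilities for the different sets depend on disjoint parts of $z$. By Hoeffding's inequality, their average is at least $0.45$ except with probability $e^{-\Omega(X^{47})}$. Markov's inequality over assignments proves (5).

Let $\Phi'$ denote smoothing on the tail alone. Then $\Phi(\omega,z)=\mathbb E\,\Phi'(\omega,z')$, and $z'$ is uniform when $z$ is. By (2), outside a set of probability $\beta_0/(\epsilon\lambda)$, the conditional probability that $\Phi'(\omega,z')\ge(1+\epsilon)\lambda$ is at most $\epsilon\lambda$.

There remains a set of violating points, of probability at least $\beta_1/2$, at which (5) holds and

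$$\mathbb E\big((1+\epsilon)\lambda-\Phi'(\omega,z')\big)_+\le3\epsilon\lambda .$$

From each such point, with probability at least $0.3$, both $w\cdot z'>\theta+t$ and $\Phi'(\omega,z')\ge(1-29\epsilon)\lambda$. In case (b) the first condition forces $\Phi'=0$. So case (a) holds.

Fix a value of the head for which these two conditions have probability at least $0.15\beta_1$. From now on $w$ and $z$ refer to the tail, whose classes are renumbered $1,\dots,J$, with $J\le X^{15}$. Let $M$ be the largest tail weight and put $\sigma^2=\rho\|w\|_2^2>0$. Every weight in class $j$ is at least $M_{j+1}$, so case (a) gives

$$TM^2\le2\epsilon\sigma^2 . \tag{6}$$

Discard those $z$ for which some class has $|\sum z_i|>\sqrt{\Lambda m}$ or $|\sum w_iz_i|>M\sqrt{\Lambda m}$. They have probability at most $4Je^{-\Lambda/2}$. What remains is an event $Z$ of probability at least $\beta e^{-X}$, on which the inequality is violated and $\Phi'\ge(1-29\epsilon)\lambda$. In particular,

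$$\beta_0/\Pr(Z)\le\epsilon\lambda/10 .$$

Write $\langle\cdot\rangle$ for an average over $Z$, and abbreviate $(\omega,y)\in K$ to $K$.

**3) An upper bound for nearby rates.** Suppose coordinate $i$ is flipped independently with probability $r_i(z_i)\in[(1-\eta)\rho,(1+\eta)\rho]$, where $\sum_i(r_i(1)-r_i(-1))^2\le1/\Lambda$. Then

$$\langle\Pr(K)\rangle\le(1+2\epsilon)\lambda . \tag{7}$$

Indeed, put $\rho'=(1-\eta)\rho$. First flip with probabilities $(r_i(z_i)-\rho')/(1-2\rho')$ to obtain $z'$, and then apply noise at rate $\rho'$. The two stages together have the required law.

For uniform $z$, the point $z'$ has density $\prod_i(1+b_iz_i')$ with $\sum b_i^2\le2/\Lambda$. The $L^\Lambda$ norm of this density is at most $\exp(\Lambda\sum b_i^2/2)\le e$. By Hölder's inequality and (2), the smoothed function at rate $\rho'$ exceeds $(1+\epsilon)\lambda$ at $(\omega,z')$ with probability at most $e\beta_0^{1-1/\Lambda}\le e^2\beta_0$. Dividing by $\Pr(Z)$ proves (7).

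**4) A lower bound for nearby rates.** Let $P_r$ denote noise with rate $r_j$ in class $j$, and let $\mathcal B=[(1-\eta_1)\rho,(1+\eta_1)\rho]^J$. Then

$$\langle P_r(K)\rangle\ge(1-32\epsilon)\lambda\qquad(r\in\mathcal B). \tag{8}$$

Let $f(\zeta)$ be the average probability of $K$ at the rates $\rho+\zeta(\eta/\eta_1)(r_j-\rho)$. This is a polynomial, and $0\le f\le2\lambda$ on $[-1,1]$ by (7).

For complex $|\zeta|\le2$, each of these rates $r'$ has $|1-2r'|\le1$. The noise operator multiplies Fourier coefficients by products of such factors, so it is an $L^2$ contraction. Thus $|f(\zeta)|\le1/\Pr(Z)\le e^{2X^9}$.

By Cauchy's estimates, the Taylor polynomial of $f$ of degree $D=6X^9$ is within $\epsilon\lambda$ of $f$ on $[-1,1]$. By Markov's polynomial inequality, its derivative there is at most $3\lambda D^2$. Consequently

$$|f(\eta_1/\eta)-f(0)|\le2\epsilon\lambda+3\lambda D^2\eta_1/\eta\le3\epsilon\lambda,$$

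which proves (8).

**5) Confinement to a thin slab.** Let $\xi_i$ indicate that coordinate $i$ is flipped, and let $j(i)$ be its class. Put

$$Y=\sum_iw_iz_i\xi_i,\qquad\widehat Y=\sum_iM_{j(i)}z_i\xi_i .$$

Fix $r\in\mathcal B$. On $Z$, both means have absolute value at most $2\rho JM\sqrt{\Lambda m}\le3X^{-4}\sigma$. Also $Y>0$ whenever $y$ lands in $K$, since $z$ violates the inequality.

Put $\gamma=X^{-3}/\sigma$. Then $\mathbb E_re^{\gamma Y}\le\exp(3X^{-7}+2\epsilon)\le1+3\epsilon$. Reweighting $P_r$ by $e^{\gamma Y}$ and normalizing gives independent flips whose rates differ from the original rates by at most $4\rho\gamma w_i$. By (6) and $64\rho\epsilon\le1/\Lambda$, these rates satisfy the hypotheses of Step 3. Hence (7) and (8) give

$$\langle\mathbb E_r[1_K\,\gamma Y]\rangle\le\langle\mathbb E_r[1_K(e^{\gamma Y}-1)]\rangle\le38\epsilon\lambda .$$

It follows that $\langle P_r(K,\ Y>X^{-2}\sigma)\rangle\le38\lambda/X$.

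The ranges of the weights within the classes sum to at most $M$. Therefore $Y-\widehat Y$ has variance at most $2TM^2\le4\epsilon\sigma^2$, and its terms are bounded by $M$. Bernstein's inequality gives $P_r(|Y-\widehat Y|>X^{-2}\sigma)\le e^{-\Omega(X^2)}=o(\lambda)$.

Let $V_j^+$ and $V_j^-$ count the flips in class $j$ at coordinates with $z_i=1$ and $z_i=-1$. Then $\widehat Y=\sum_jM_j(V_j^+-V_j^-)$. Put $\Delta=\sqrt{\Lambda T}$, and let $\mathcal W_s$ be the set of count vectors satisfying

$$|\widehat Y|\le2X^{-2}\sigma,\qquad|V_j^+-V_j^-|\le\Delta,\qquad|V_j^++V_j^--T|\le\eta_1T+s\Delta\quad\text{for all }j .$$

For $s=1$, the last two conditions fail with probability $e^{-\Omega(\Lambda)}$. Combining these estimates yields

$$\langle P_r(K,\ V\in\mathcal W_1)\rangle\ge\lambda/2\qquad(r\in\mathcal B). \tag{9}$$

**6) Pairing.** Given the counts $V$, the set of flipped coordinates is uniform among sets with those counts. Let $\kappa(V)$ be the conditional probability of $K$. It depends on $(\omega,z)$ but not on $r$. If class $j$ has $m_j^\pm$ coordinates with $z_i=\pm1$, put

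$$\psi(V)=\int_{[0,1]^J}P_r(V)\,dr=\prod_j\frac{\binom{m_j^+}{V_j^+}\binom{m_j^-}{V_j^-}}{(m+1)\binom m{V_j^++V_j^-}} .$$

Integrating (9) over $\mathcal B$ gives

$$\frac\lambda2\operatorname{vol}(\mathcal B)\le\Big\langle\sum_{V\in\mathcal W_1}\psi(V)\kappa(V)\Big\rangle. \tag{10}$$

Two properties of $\psi$ are needed. Both hold whenever all class sums of $z$ are at most $\sqrt{\Lambda m}$ in absolute value. The first is

$$\sum_{V\in\mathcal W_3}\psi(V)=O(X^{-2})\operatorname{vol}(\mathcal B). \tag{11}$$

To prove it, split the integral defining $\psi$. If some $|mr_j-T|>\eta_1T+4\Delta$, then $P_r(\mathcal W_3)\le e^{-\Omega(\Lambda)}$. This is negligible because $\operatorname{vol}(\mathcal B)\ge X^{-81J}$. The remaining rates form a box of volume at most $2\operatorname{vol}(\mathcal B)$, because $J\Delta=o(\eta_1T)$. In that box $\widehat Y$ has variance at least $\sigma^2/2$. The Berry–Esseen theorem then gives $P_r(\mathcal W_3)=O(X^{-2}+M/\sigma)=O(X^{-2})$.

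The second property is near invariance. Adding 1 to both counts of one class, whose total is $v=V^++V^-$, multiplies $\psi$ by

$$\frac{4(m^+-V^+)(m^--V^-)}{(m-v)(m-v-1)}\cdot\frac{(v+1)(v+2)}{4(V^++1)(V^-+1)} .$$

In $\mathcal W_3$ this is $1+O(\Lambda/T)$, by the identity $4xy=(x+y)^2-(x-y)^2$. Since $J\Delta\Lambda/T=o(1)$, up to $\Delta$ such changes in each class alter $\psi$ by a factor of at most 2.

Let $m'=\lfloor m/3\rfloor$ and $b_0=\lfloor\rho m'\rfloor$. Let the $B_j$ be independent binomial variables with parameters $m'$ and $\rho$. Write $V^B$ for the vector obtained by adding $B_j-b_0$ to both counts of each class $j$. With probability at least $1/2$, all $|B_j-b_0|\le\Delta$. Near invariance therefore gives

$$\sum_{V\in\mathcal W_1}\psi(V)\kappa(V)\le4\sum_{V\in\mathcal W_3}\psi(V)\,\mathbb E\kappa(V^B). \tag{12}$$

The last expectation is an average of smoothed functions of smaller frames. Fix $V\in\mathcal W_3$ and make the following uniformly random choices in each class.

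- Flip $V_j^+-b_0$ positive and $V_j^--b_0$ negative coordinates. Both numbers are $(1/6+o(1))T$. Call the resulting point $z'$.
- Among the other coordinates choose $m'$ disjoint pairs, each with one positive and one negative coordinate.

Take the projection through $z'$ whose blocks are these pairs. It has dimension $Jm'\ge k/4$. Let $\Phi''$ be its smoothed function at rate $\rho$. Its noise, started from $z'$, produces counts $V^B$ relative to $z$, and the flipped set is uniform given the counts. Hence $\mathbb E\kappa(V^B)=\mathbb E\,\Phi''(\omega,z')$.

Now let $z$ be uniform subject to given class sums, without conditioning on $Z$. Reversing a chosen pair preserves the class sums and the probability of all the choices. So, given the new projection, $z'$ is uniform in it and independent of $\omega$. By (3), $\Phi''(\omega,z')\ge2X\lambda$ with probability at most $\beta_0$.

The function $\psi$ depends on $z$ only through its class sums. Combining (10), (11), and (12) therefore gives

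$$\frac\lambda2\le4\Big(2X\lambda+\frac{\beta_0}{\Pr(Z)}\Big)\,O(X^{-2})=O(\lambda/X).$$

This contradiction proves (4).

**7) Flipping blocks.** Return to the frame of Step 1, and let $Z_0=\{\Phi\ge\lambda\}$.

Consider any point with $\Phi\ge\lambda/2$. Let $p_i$ be the probability that the noise flips block $i$, conditioned on landing in $K$. The conditioned noise has relative entropy $\ln(1/\Phi)\le2X$ with respect to the original noise. This bounds the sum of the relative entropies of its coordinates.

Put $\delta=\epsilon/(2X)$. Each block with $p_i<(1-\delta)\rho$ contributes at least $\delta^2\rho/2$ to that sum. Such blocks therefore form a fraction at most $16X^{15}/(k\rho)=o(1/X)$. Flipping any other block gives a smoothed value of at least

$$(1-\rho)\,\Phi\,p_i/\rho\ge(1-\epsilon/X)\,\Phi .$$

Starting in $Z_0$, any $r\le X$ random flips thus end at a point with $\Phi\ge(1-\epsilon)\lambda$, with probability $1-o(1)$. Flips preserve probability in the frame. By (4), the conditional probability of ending at such a point outside $K$ is at most $(\beta/100)/\beta$. The endpoint is therefore in $K$ with probability at least $0.98$. □
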